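# Optimal Alternative Payoffs for Subgame Solving in Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgame solving refines a blueprint strategy one subgame at a time, without examining the other subgames. We determine how close such a method can come to refining all subgames jointly. Brown and Sandholm proved that Reach subgame solving is safe, and that Maxmargin solving from value estimates with error $\Delta$ comes within $2\Delta$ of the joint optimum. We strengthen both theorems and prove matching lower bounds.

First, gifts may be negative. The resulting safe method obtains a fraction $\min\{1,\gamma/(2\Delta)\}$ of the jointly achievable improvement, where $\gamma$ is the opponent's action gap. This fraction is optimal, while Reach subgame solving may obtain nothing. Second, the optimal replacement for $2\Delta$ is $(2-(4+o(1))/\sqrt m)\Delta$, where $m$ measures the opponent's branching before the subgames. It is attained without knowing $\Delta$. Finally, when a bound on $\Delta$ is known, we characterize the optimal loss for every trunk in the limit of many private opponent states.

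## 1 Introduction

Large imperfect-information games are usually played in two stages. A coarse *blueprint* is computed in advance. When play reaches a subgame, a better strategy for that subgame is computed in real time. Only one subgame is reached, but the opponent can choose which one. Exploitability therefore depends on what would have been computed in all of them.

The natural benchmark is the least exploitable strategy $\sigma^*$ that agrees with the blueprint outside the subgames. Computing it requires solving the subgames together. A real-time method must instead coordinate them through a few numbers, the *alternative payoffs* that the opponent is offered for declining to enter a subgame.

Brown and Sandholm [3] proved two theorems about this choice. Their Theorem 1 shows that alternative payoffs can safely be raised by the *gifts* the opponent gave on the way to the subgame. Their Theorem 2 shows that estimates within $\Delta$ of the values of $\sigma^*$ lose at most $2\Delta$ relative to $\sigma^*$. We improve these as follows.

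- **Safe solving.** Theorem 1 below contains their first theorem and extends it to gifts of either sign. It also guarantees a share of the improvement achieved by $\sigma^*$. Theorem 2 shows that this share is optimal.
- **Estimates with unknown error.** Theorem 3 gives a constant strictly below $2$ in every game, under no additional assumption. It also identifies the best constant as $2-(4+o(1))/\sqrt m$.
- **Estimates with a known error bound.** Theorem 4 expresses the optimal loss as an extremal problem about conditional expectations. Theorem 5 solves it when the opponent makes one choice among $m$ actions. The answer is $2\Delta(m-1)/(1+\sqrt{m-1})^2$, which is $\Delta/2$ for two actions.

All proofs are in the appendix.

## 2 Two Tables

This section introduces a small game that shows what nonnegative gifts miss. We call it Two Tables. Payoffs are those of $P_1$, and $P_2$ minimizes them.

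$P_1$ privately sees two fair coins. The first selects her *home* table, 1 or 2. The second shows Heads or Tails. She then publicly chooses a table, paying a fee $\gamma$ if it is not her home.

Each table is a subgame with a fixed *lucky face*. There $P_2$ chooses Pass or Bet. Pass adds nothing to the payoff. Bet adds $\alpha$ if the second coin shows the lucky face and $-\beta$ otherwise, where $0<\alpha<\beta$. The blueprint always passes. Let $t_b$ be the probability of Bet at table $b$.

If the tables have the same lucky face, then $t_1=t_2=1$ is optimal and lowers $P_1$'s value by $(\beta-\alpha)/2$. Reach subgame solving never bets. A lucky player at her home table has given no gift, and any bet raises her value. No division or scaling of gifts changes this.

Some caution is nevertheless needed. If the lucky faces differ, $P_1$ can always go to the table where she is lucky and earn

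$$\tfrac12\big(\alpha(t_1+t_2)-\gamma\big). \tag{1}$$

Take $\alpha=2$ and $\beta=\gamma=3$. Optimizing either table while the other is frozen at the blueprint gives $t_b=1$. By (1), doing this at both tables is unsafe.

Now offer $P_1$ the alternative payoff $-\gamma/2$ in every state. At her home table this is *below* her blueprint value. Resolving with these payoffs gives $t_b=1/2$. This is safe for all lucky faces, and it obtains half of the available improvement when the faces agree.

## 3 Notation and Background

We consider finite two-player zero-sum games with perfect recall. As in [3], every node belongs to an information set (infoset) of each player. A *subgame* is a set of nodes closed under descendants and under both players' infosets. We allow private actions.

Fix disjoint subgames $\mathbb S$ and a blueprint $\sigma$ for $P_2$. A *refinement* is a $P_2$ strategy that agrees with $\sigma$ outside $\mathbb S$. Its exploitability $\mathrm{expl}(\tau)$ is $P_1$'s best-response payoff minus the value of the game. Let $\sigma^*$ be a least exploitable refinement.

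**Leaves.** An *entry* $I$ of $S$ is a class of earliest nodes of $S$ that $P_1$ cannot distinguish. We write $I\in S$. A *leaf* $\ell$ is an entry or a terminal node outside the subgames. Let $\pi_\ell$ be the contribution of chance and $P_2$ to the probability of reaching $\ell$, summed over its nodes. Define $\pi_J$ likewise for an infoset $J$. We discard leaves and infosets of weight zero.

Before the subgames, a $P_1$ strategy is described by her own reach probabilities $x=(x_\ell)$. These vectors form a polytope $X$, and $\sum_\ell\pi_\ell x_\ell=1$ for all $x\in X$.

The *width* $m$ is the least number such that some $x\in X$ has $x_\ell\ge1/m$ for every $\ell$. Thus $\sum_\ell\pi_\ell\le m$. If $P_1$ moves at most $h$ times before the subgames, with at most $b$ actions each time, then $m\le b^h$. This holds however many private hands and chance outcomes there are.

**Values and gifts.** Let $v^\tau_I$ be $P_1$'s counterfactual best response value at entry $I$. This is her optimal expected payoff against $\tau$, conditional on $I$. We are given *reference values* $\hat v_I$, which may be the blueprint's values or arbitrary estimates. Put

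$$d=v^{\sigma^*}-\hat v,\qquad \Delta=\max_I|d_I|.$$

Vectors of differences such as $d$ are extended by zero to terminal leaves.

Treat each entry as a terminal node with payoff $\hat v_I$, and perform backward induction over $P_1$'s infosets. This gives a pure *greedy* strategy $x^*$. The *gift* of an action is the value of its infoset minus the value of the action. Let $G_\ell\ge0$ be the sum of the gifts on the path to $\ell$, and define

$$g(x)=\sum_\ell\pi_\ell x_\ell G_\ell,\qquad f(y)=\max_{x\in X}\sum_\ell\pi_\ell x_\ell(y_\ell-G_\ell).$$

Expected gifts telescope, so $g(x)$ is what $x$ loses relative to $x^*$ under the reference values. A best response chooses $x$ and then plays optimally from each entry. Hence, with a constant independent of the refinement $\tau$,

$$\mathrm{expl}(\tau)=f(v^\tau-\hat v)+\text{constant}. \tag{2}$$

The function $f$ is convex, nondecreasing and 1-Lipschitz in the maximum norm, and $f(0)=0$. Writing $a^+=\max\{a,0\}$, we also have

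$$f(y)\le f(y')+\sum_I\pi_I(y_I-y'_I)^+. \tag{3}$$

Let $K_S$ be the set of vectors $y_S=(y_I)_{I\in S}$ that satisfy $y_S\ge v^\tau_S-\hat v_S$ for some refinement $\tau$. This set is closed and convex, because best response values are continuous and convex in $P_2$'s realization plan. Minimizing a nondecreasing function over $K_S$ is the same as minimizing it over $P_2$'s strategies in $S$.

**Independent methods.** The *trunk* consists of the game and blueprint outside the subgames, the players' information on entering them, and the reference values. A *completion* supplies the subgames and the blueprint inside them.

An *independent method* chooses a strategy for $S$ from the trunk, the blueprint's values at all entries, and the part of the completion inside $S$. We write $\sigma'$ for the refinement it produces. It is *safe* if $\mathrm{expl}(\sigma')\le\mathrm{expl}(\sigma)$ in every completion.

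It suffices to prove lower bounds for deterministic methods. Averaging a randomized method's realization plans gives another independent method, whose exploitability is no greater than the original's expected exploitability.

## 4 Prior Approaches to Subgame Solving

This section describes the guarantees that we strengthen and the later work closest to ours.

### 4.1 Resolving, Maxmargin and Reach

In Resolving [4], $P_1$ may take an alternative payoff $\hat v_I+s_I$ instead of entering at $I$. Solving this augmented subgame amounts to minimizing

$$R_S(y)=\sum_{I\in S}\pi_I(y_I-s_I)^+$$

over $K_S$. Maxmargin [13] instead maximizes the smallest *margin* $M(I)=s_I-y_I$. Both originally use the blueprint's values and $s=0$.

Reach subgame solving [3] takes $s_I$ to be a nonnegative lower bound on the gifts before $I$. Let $\sigma^{-S}$ be $\sigma'$ with the blueprint restored in $S$. Theorem 1 of [3] states that, if a best response to $\sigma'$ reaches $I\in S$, Reach-Maxmargin satisfies

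$$\mathrm{expl}(\sigma')\le\mathrm{expl}(\sigma^{-S})-\pi_IM(I). \tag{4}$$

Kubíček, Lisý and Sandholm [8] give a bound that sums nonnegative margins over the entries of one subgame, and they refine the choice among equilibria of the augmented subgame. That choice cannot help in Two Tables, where Pass is the only solution. The full gadget of Milec, Kubíček and Lisý [12] retains the path to the root and calls a value function for the rest of the game. Safe solving has also been extended to knowledge-limited subgames [17] and to multiplayer games [9].

### 4.2 Solving from Estimates

Theorem 2 of [3], in the form established by its proof, says that Maxmargin with estimates $\hat v$ satisfies

$$\mathrm{expl}(\sigma')\le\mathrm{expl}(\sigma^*)+2\Delta.$$

Liu et al. [10] extend this to opponent exploitation, with a coefficient of at least $2$. The analyses of Resolving and continual resolving [4, 14, 15] instead add errors over infosets. We know of no earlier method with a coefficient below $2$.

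A better analysis of Maxmargin cannot lower the constant. Suppose chance leads directly to two entries, with probabilities $\epsilon$ and $1-\epsilon$. Let $P_2$ have two actions, with $y=(\Delta,-\Delta)$ and $y=(1-\epsilon)(\Delta,\Delta)$. Maxmargin chooses the second and loses $(2-3\epsilon)\Delta$.

## 5 Reach Subgame Solving with Signed Gifts

In this section the reference values are the blueprint's, so $\hat v=v^\sigma$.

A gift measures how far an entry's value can rise before $P_1$ wants to go there. There is a complementary quantity at entries she already prefers: how far the value can fall before she leaves. Within that range a decrease in value is a real gain for $P_2$, and it can pay for an increase at another entry.

We call a vector $s$ of *signed gifts* **balanced** if

$$f(s)+\sum_I\pi_I(-s_I)^+\le0. \tag{5}$$

Every $s$ with $0\le s\le G$ is balanced, so this includes the gifts of Reach subgame solving.

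To construct negative gifts, consider the infosets outside the subgames where $P_1$ has at least two actions. The *gap* of such an infoset is the difference between its two highest action values. Let $\gamma_\ell$ be the smallest gap among those that precede $\ell$ and are reached by $x^*$. If there are none, $\gamma_\ell$ may be any positive number, however large. Put $\gamma=\min_I\gamma_I$, and define the *centered gifts*

$$s_I=G_I-\gamma_I/2.$$

They are computed in linear time from the trunk, and they do not enlarge the augmented subgame.

**Theorem 1.** *Let $s$ be balanced. Obtain $\sigma'$ by Resolving each subgame independently with alternative payoffs $v^\sigma_I+s_I$. Let $y=v^{\sigma'}-v^\sigma$ and $\Gamma_S=R_S(0)-R_S(y)\ge0$.*

*(a) For every best response $x$ to $\sigma'$,*

$$\mathrm{expl}(\sigma')\le\mathrm{expl}(\sigma)-\sum_{S\in\mathbb S}\Big(\Gamma_S+\sum_{I\in S}\pi_Ix_IM(I)^+\Big).$$

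*(b) The centered gifts are balanced. With them, for every $t\in[0,1]$,*

$$\mathrm{expl}(\sigma')\le(1-t)\,\mathrm{expl}(\sigma)+t\,\mathrm{expl}(\sigma^*)+\sum_I\pi_I\big(t|d_I|-|s_I|\big)^+.$$

*In particular, if $\Delta>0$,*

$$\mathrm{expl}(\sigma)-\mathrm{expl}(\sigma')\ \ge\ \min\Big\{1,\frac{\gamma}{2\Delta}\Big\}\big(\mathrm{expl}(\sigma)-\mathrm{expl}(\sigma^*)\big).$$

Part (a) contains (4). Take $\sigma^{-S}$ as the blueprint, $S$ as the only subgame, and a pure best response that reaches $I$. The Reach-Maxmargin solution has nonnegative margins, so it is a Resolving solution. Keeping one term of the sum gives (4).

Part (b) has no counterpart for Reach, which makes no improvement in Two Tables however large $\gamma$ is. The method does not need to know $\Delta$ or $t$. It is always safe, and it is as good as joint solving whenever $\Delta\le\gamma/2$. If some infosets have ties, then $\gamma=0$, but the first inequality in (b) charges only for the entries affected.

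**Theorem 2.** *For all $0<\gamma\le2\Delta$ and $\epsilon>0$, there is a trunk with two subgames and gap $\gamma$ with the following property. For every safe independent method, some completion has error $\Delta$, has $\mathrm{expl}(\sigma)>\mathrm{expl}(\sigma^*)$, and satisfies*

$$\mathrm{expl}(\sigma)-\mathrm{expl}(\sigma')\le\Big(\frac{\gamma}{2\Delta}+\epsilon\Big)\big(\mathrm{expl}(\sigma)-\mathrm{expl}(\sigma^*)\big).$$

## 6 Estimates with Unknown Error

We now let $\hat v$ be arbitrary estimates. Maxmargin attends only to the worst entry, however rare it is. Resolving adds up all violations, although $P_1$ can select among them by her earlier actions. The right compromise penalizes a power of the violation, with exponent of order $\sqrt m$.

*Power solving* minimizes, over $K_S$,

$$\sum_{I\in S}\pi_I\big((y_I-G_I/2)^+\big)^{1+\sqrt m}.$$

To obtain the sharp constant, we weight each entry by the probability that a noisy opponent goes there. The noise model is a logit response, in the spirit of [11]. For $t>0$, let

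$$x^t=\arg\min_{x\in X}\Big(\frac{g(x)}t+\sum_\ell\pi_\ell x_\ell\log x_\ell\Big).$$

The appropriate temperature $t$ is proportional to the unknown $\Delta$. Only violations close to $\Delta$ matter in the worst case, so we use the violation itself in its place.

Let $m>16$, $k=\sqrt m/2$ and $j=m^{1/4}$. Let $\xi$ have density $\frac j2e^{-j|\xi|}$, and put $w(t)=\mathbb E\,x^{te^\xi}\in X$. Define

$$q_\ell(z)=\big(w_\ell(z/k)+m^{-2}\big)z^k\quad(z>0),\qquad q_\ell(z)=0\quad(z\le0).$$

*Weighted Power solving* minimizes $\sum_{I\in S}\pi_I\int_0^{y_I}q_I(z)\,dz$ over $K_S$. Both objectives are convex, and neither depends on $\Delta$. Finally, put

$$\lambda_m=\frac{m-1}{(1+\sqrt{m-1})^2},\qquad\text{so that}\qquad 2\lambda_m=2-\frac4{\sqrt m}+O(1/m).$$

**Theorem 3.** *In every game whose trunk has width $m$:*

*(a) Power solving satisfies*

$$\mathrm{expl}(\sigma')\le\mathrm{expl}(\sigma^*)+\Big(2-\frac3{4\sqrt m+2}\Big)\Delta.$$

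*(b) For $m$ larger than an absolute constant, Weighted Power solving satisfies*

$$\mathrm{expl}(\sigma')\le\mathrm{expl}(\sigma^*)+\Big(2-\frac4{\sqrt m}+O\big(m^{-3/4}\log m\big)\Big)\Delta,$$

*where the implied constant is absolute.*

*(c) Conversely, for every integer $m\ge2$ and every $0\le c<2\lambda_m$, there is a trunk of width $m$, with no private actions, on which no independent method guarantees $\mathrm{expl}(\sigma')\le\mathrm{expl}(\sigma^*)+c\Delta$.*

Both methods are safe when the estimates are the blueprint's true values. In that case their objectives have minimum zero, which forces $y\le G$ and hence $f(y)\le0$.

## 7 Optimal Distributional Alternative Payoffs

In this section $\Delta>0$ denotes a known upper bound on the error. The *loss* of a method on a trunk is the supremum of $\mathrm{expl}(\sigma')-\mathrm{expl}(\sigma^*)$ over completions with $\|d\|_\infty\le\Delta$.

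Let $B$ be the box of vectors whose entry coordinates lie in $[-\Delta,\Delta]$. Consider a finitely supported random vector $D\in B$, together with a finite-valued signal $Z_S$ for each subgame. The joint distribution is arbitrary. Define

$$\Lambda=\sup\ \mathbb E\big[f(Y)-f(D)\big],\qquad\text{where }Y_S=\mathbb E[D_S\mid Z_S].$$

Here $D$ plays the role of the jointly optimal values. The signal $Z_S$ is what the solver of $S$ learns about them by examining its own subgame.

For a trunk $T$, let $T^n$ be the trunk in which chance first gives $P_1$ a private uniform label in $\{1,\dots,n\}$. The label does not affect the trunk's payoffs, reference values or width. It may matter inside the subgames.

**Theorem 4.** *For every trunk $T$, let $L_n$ be the infimum of the loss of independent methods on $T^n$. Then $L_n\le\Lambda$ for all $n\ge1$, and $L_n\to\Lambda$ as $n\to\infty$.*

Families of conditional expectations under different signals are called *coherent*. Dubins and Pitman [7] determined the largest expected maximum of $m$ conditional probabilities of one event; see also [5]. The lower-bound distribution in the next theorem is the extremal one for their inequality. The duality used for Theorem 4 is in the spirit of [1, 2], and solving averaged variational inequalities by regret minimization is studied in [18].

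The general method in Theorem 4 needs preprocessing that is exponential in the size of the trunk. The next theorem gives explicit methods. Call a trunk *one-shot* if $P_1$ moves exactly once and her move leads directly into a subgame, so that the entries are the infoset–action pairs.

**Theorem 5.** *(a) Consider a one-shot trunk with at most $m$ actions per infoset, where $m\ge2$. Let $U$ be uniform on $(0,1)$ and put $A=\min\{1,\lambda_m/U\}$. Resolve with the random alternative payoffs*

$$\hat v_I+G_I+(2A-1)\Delta,$$

*whose outcomes only $P_1$ observes. The loss is at most $2\lambda_m\Delta$. No independent method has a smaller worst-case loss over this class of trunks.*

*(b) In any trunk, minimizing $\sum_{I\in S}\pi_Ix_I^*y_I$ over $K_S\cap B_S$ in each subgame has loss at most*

$$\sum_\ell\pi_\ell x_\ell^*(2\Delta-\gamma_\ell)^+.$$

Random alternative payoffs were introduced in [3, Appendix B.1], where a normal distribution was chosen heuristically and the search for better choices was left open. Part (a) shows that a truncated Pareto distribution is minimax optimal for one-shot trunks, among all independent methods.

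Part (b) shows that errors matter only near ties. If the greedy strategy meets a gap of at most $t$ with probability at most $\kappa t$, for every $t$, then the loss is at most $2\kappa\Delta^2$.

## 8 Conclusion

We extended Reach subgame solving to signed gifts and showed that it then obtains an optimal share of the joint improvement. We also replaced the bound $2\Delta$ by one whose dependence on the opponent's branching is asymptotically sharp. With a known error bound, the constant is exact for one-shot trunks.

The worst-case saving over $2\Delta$ shrinks as the width grows, and Theorem 3(c) shows that this is unavoidable. Our guarantees concern one layer of subgames and assume that the stated convex problems are solved exactly. We have not evaluated the methods experimentally.

# Appendix: Supplementary Material

We use two standard facts.

**First deviations.** For a pure $x\in X$, consider the infosets that both $x$ and $x^*$ reach and at which they act differently. Call these the *first deviations*. None precedes another, and the two strategies agree on all leaves that lie below none of them. Below a first deviation $J$, each strategy reaches leaves of total weight $\pi_J$. Every leaf that $x$ reaches below $J$ has $G_\ell$ at least the gap of $J$.

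**First-order conditions** [16]. Suppose $y_S$ minimizes $\sum_{I\in S}\pi_I\phi_I(y_I)$ over $K_S$, where each $\phi_I$ is finite and convex on $\mathbb R$. Since $d_S\in K_S$, there are subgradients $q_I\in\partial\phi_I(y_I)$ with

$$\sum_{I\in S}\pi_Iq_I(d_I-y_I)\ge0. \tag{6}$$

Terminal leaves have $y_\ell=d_\ell=0$, so they may be included in such sums.

## A Proof of Theorem 1

Write $R=\sum_SR_S$. Since $0\in K_S$, we have $\Gamma_S\ge0$. By (2), $\mathrm{expl}(\sigma')-\mathrm{expl}(\sigma)=f(y)$.

**Part (a).** For a best response $x$, using $0\le x_I\le1$,

$$f(y)=\sum_\ell\pi_\ell x_\ell(s_\ell-G_\ell)+\sum_I\pi_Ix_I(y_I-s_I)\le f(s)+R(y)-\sum_I\pi_Ix_IM(I)^+.$$

Condition (5) says that $f(s)\le-R(0)$. This proves (a).

**Part (b).** If $x_I^*=1$, then $G_I=0$ and $s_I=-\gamma_I/2$. If $x_I^*=0$, then $G_I\ge\gamma_I$ and $s_I\ge\gamma_I/2$. In particular, $|s_I|\ge\gamma/2$ for every entry.

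We claim that $x^*$ attains $f(s)$. Let $x$ be pure and let $J$ be a first deviation. Let $\mu$ be the smallest gap at $J$ or before it.

- Each leaf that $x^*$ reaches below $J$ has $s_\ell-G_\ell\ge-\mu/2$. At an entry this follows from $\gamma_\ell\le\mu$. At a terminal leaf the left side is zero.
- Each leaf that $x$ reaches below $J$ has $s_\ell-G_\ell\le-\mu/2$. At an entry we have $\gamma_\ell=\mu$. At a terminal leaf we have $s_\ell=0$ and $G_\ell\ge\mu$.

Summing over first deviations proves the claim. Hence

$$f(s)=\sum_I\pi_Ix_I^*s_I=-\sum_I\pi_I(-s_I)^+,$$

so $s$ is balanced.

By convexity, $td_S\in K_S$. Part (a) and the optimality of $y$ give

$$f(y)\le R(y)-R(0)\le R(td)-R(0).$$

If $x_I^*=1$, then

$$(td_I-s_I)^+-(-s_I)^+=td_I+(s_I-td_I)^+\le td_I+(t|d_I|-|s_I|)^+.$$

If $x_I^*=0$, the same left side is at most $(t|d_I|-|s_I|)^+$. Since $\sum_I\pi_Ix_I^*d_I\le f(d)$, we obtain

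$$f(y)\le tf(d)+\sum_I\pi_I(t|d_I|-|s_I|)^+.$$

This is the first inequality. Its last sum vanishes at $t=\min\{1,\gamma/(2\Delta)\}$, which gives the second. ∎

## B Proof of Theorem 2

Use Two Tables with fee $\gamma$ and $\beta=\Delta$. The four choices of lucky faces have the same trunk and the same blueprint values. An independent method therefore bets at table $b$ with a probability $t_b(H)$ or $t_b(T)$ that depends only on that table's face.

Against the blueprint, $P_1$'s best-response payoff is zero. Safety and (1) give

$$t_1(H)+t_2(T)\le\gamma/\alpha,\qquad t_1(T)+t_2(H)\le\gamma/\alpha.$$

So some face $c$ has $t_1(c)+t_2(c)\le\gamma/\alpha$. Take the completion in which both tables have face $c$.

By staying home, $P_1$ earns $-(\beta-\alpha)(t_1+t_2)/4$. When $t_1=t_2=1$, staying home is a best response. Thus $\sigma^*$ always bets, its improvement is $(\beta-\alpha)/2$, and its error is exactly $\beta=\Delta$.

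The method's share of this improvement is at most $(t_1(c)+t_2(c))/2\le\gamma/(2\alpha)$. Taking $\alpha$ sufficiently close to $\Delta$ proves the theorem. ∎

## C Proof of Theorem 3

We prove (a) and (b) with $\Delta$ replaced by any positive upper bound on $\|d\|_\infty$. This also covers $\Delta=0$, by taking a limit. Multiplying all payoffs and estimates by a positive constant does not change the strategies either method selects. We may therefore assume that the bound is $1$.

Let $y=v^{\sigma'}-\hat v$, and let $x$ be a pure strategy attaining $f(y)$. By the definition of $f$, every $x'\in X$ satisfies

$$\sum_\ell\pi_\ell x'_\ell(1+d_\ell)\le W+g(x'),\qquad\text{where }W=1+f(d)\ge0. \tag{7}$$

### C.1 Power solving

In this subsection put $k=\sqrt m\ge1$, $N=2k+1$ and $q(z)=(z^+)^k/N$. Let $z_\ell=y_\ell-G_\ell/2$ and $c_\ell=d_\ell-G_\ell/2$. A positive multiple of (6) gives

$$f(y)\le\sum_\ell\pi_\ell\big[x_\ell z_\ell+q(z_\ell)(c_\ell-z_\ell)\big]-\frac{g(x)}2. \tag{8}$$

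**Leaves reached by $x$.** For real $z$ and $\delta\in[-1,1]$, we claim that

$$z+q(z)(\delta-z)\le1-\frac2N+\frac{1+\delta}2. \tag{9}$$

Both sides are affine in $\delta$, so it suffices to check the endpoints.

For $\delta=-1$, the claim is immediate if $z\le0$. For $z>0$, the convex function $z^k(1+z)/N$ lies above its tangent at $1$. That tangent is $z-1+2/N$, which gives the claim.

For $\delta=1$, the left side is $1+(z-1)(1-q(z))$. This is at most $1$ when $z\le1$. If $z=1+u>1$, Bernoulli's inequality bounds it by

$$1+\frac{ku(2-u)}N\le1+\frac kN\le2-\frac2N.$$

This proves (9). Since $c_\ell\le d_\ell$, (9) and (7) show that the reached leaves, together with the term $-g(x)/2$, contribute at most $1-2/N+W/2$ to (8).

**The other leaves.** Maximize over $z$ and use $(1+1/k)^k\ge2$. This gives

$$q(z)(c_\ell-z)\le\frac{(c_\ell^+)^{k+1}}{2N(k+1)}\le\frac{(1+d_\ell)\big((1-G_\ell/2)^+\big)^{k+1}}{4N(k+1)}. \tag{10}$$

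The second step uses convexity in $d_\ell\in[-1,1]$.

Fix $\eta\ge0$ and take a $P_1$ strategy whose reach probabilities are all at least $1/m$. Modify it to play the greedy action whenever its chosen action would take the accumulated gift above $\eta$. The resulting $x'$ has $g(x')\le\eta$, and $x'_\ell\ge1/m$ whenever $G_\ell\le\eta$. By (7),

$$\sum_{\ell:\,G_\ell\le\eta}\pi_\ell(1+d_\ell)\le m(W+\eta).$$

Now draw $\eta$ at random with $\Pr(\eta\ge u)=((1-u/2)^+)^{k+1}$ for $u\ge0$. Its mean is $2/(k+2)$. Taking expectations and using $m=k^2$, the weighted sum of the right side of (10) over all leaves is at most

$$\frac{k^2}{4N(k+1)}\Big(W+\frac2{k+2}\Big)\le\frac W2+\frac1{2N}.$$

Adding the two contributions gives

$$f(y)\le1+W-\frac3{2N}=f(d)+2-\frac3{4\sqrt m+2}.\qquad∎$$

### C.2 Weighted Power solving

Now $k=\sqrt m/2$ and $j=m^{1/4}$. Put $L=\log m$, $\rho=Lm^{-3/4}$ and $\theta=4L/k$. Throughout, $m$ is sufficiently large and implied constants are absolute.

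**The weights.** The vector $x^t$ is unique by strict convexity. It is positive, because $X$ contains a positive vector and $u\log u$ has derivative $-\infty$ at zero. Jensen's inequality gives

$$\sum_\ell\pi_\ell x_\ell^t\log x_\ell^t\ge-\log\sum_\ell\pi_\ell\ge-L.$$

We draw two conclusions from this. The first compares $x^t$ with $x^*$, whose objective is zero. The second uses the first-order condition for $x^t$ and the identity $\sum_\ell\pi_\ell(x_\ell-x_\ell^t)=0$:

$$0\le g(x^t)\le tL,\qquad-\sum_\ell\pi_\ell x_\ell\log(mx_\ell^t)\le\frac{g(x)-g(x^t)}t. \tag{11}$$

Shifting the density of $\xi$ by $\log z$ changes it by a factor of at most $e^{j|\log z|}$. Hence

$$e^{-j|\log z|}w_\ell(t)\le w_\ell(tz)\le e^{j|\log z|}w_\ell(t).$$

Since $k>j$, each $q_\ell$ is continuous and nondecreasing. So the objective is convex.

Write $\bar w=w(1/k)$, and define

$$\omega_\ell=m\bar w_\ell+\frac1m\in\Big[\frac1m,\,2m\Big],\qquad r_\ell=\frac{(1-\theta)\omega_\ell}m,$$

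$$b=\frac{2e(k-j)(1-\theta)}m=\frac e{2k}\big(1-O(m^{-1/4})\big),\qquad Q_\ell=mb\,q_\ell.$$

For $z>0$ we then have

$$b\omega_\ell z^ke^{-j|\log z|}\le Q_\ell(z)\le b\omega_\ell z^ke^{j|\log z|}. \tag{12}$$

**Two pointwise inequalities.** Let $a_\ell=1-(2+\log\omega_\ell)/k+C\rho$, where $C$ is a sufficiently large absolute constant. Note that $a_\ell\ge1-3L/k+C\rho$. We claim that, for all real $z$ and all $\delta\in[-1,1]$,

$$Q_\ell(z)(\delta-z)\le r_\ell(1+\delta), \tag{13}$$

$$z+Q_\ell(z)(\delta-z)\le a_\ell+(\theta+r_\ell)(1+\delta). \tag{14}$$

Again it suffices to check $\delta=\pm1$. We omit the index $\ell$.

The only nontrivial case of (13) is $\delta=1$ with $0<z<1$. There (12) gives

$$Q(z)(1-z)\le b\omega z^{k-j}(1-z)\le\frac{b\omega}{e(k-j)}=2r.$$

For (14), first suppose $z>e^{3L/k}$. Since $b\ge1/k$, (12) gives $Q(z)\ge m^{3(1-j/k)}/(km)\ge1$. The left side of (14) is therefore at most $\delta$. This suffices, because $a\ge-1$ and $a+2\theta\ge1$.

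Now suppose $z\le e^{3L/k}$. For $\delta=1$, (14) follows from (13) and

$$e^{3L/k}\le1+5L/k\le a+2\theta.$$

For $\delta=-1$ and $z<e^{-3L/k}$, the left side is at most $e^{-3L/k}\le1-3L/k+O(L^2/m)\le a$.

The remaining case is $\delta=-1$ and $z=e^{u/k}$ with $|u|\le3L$. By (12) and the inequality $e^s\ge1+s$,

$$Q(z)(1+z)\ge\frac1k\exp\big(1+\log\omega+u-O(Lm^{-1/4})\big)\ge\frac{2+\log\omega+u}k-O(\rho).$$

Also $z\le1+u/k+O(L^2/m)$. Subtracting gives $z-Q(z)(1+z)\le a$, which completes the proof of (14).

**Summation.** By (6),

$$f(y)\le\sum_\ell\pi_\ell\big[x_\ell y_\ell+Q_\ell(y_\ell)(d_\ell-y_\ell)\big]-g(x).$$

Apply (14) where $x_\ell=1$ and (13) elsewhere. Recall that $r_\ell=(1-\theta)(\bar w_\ell+m^{-2})$ and $\sum_\ell\pi_\ell\le m$. Using (7) for $x$ and for $\bar w$, we get

$$f(y)\le\sum_\ell\pi_\ell x_\ell a_\ell+\theta\big(W+g(x)\big)+(1-\theta)\big(W+g(\bar w)\big)+\frac2m-g(x).$$

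With $H=-\frac1k\sum_\ell\pi_\ell x_\ell\log\omega_\ell$, this becomes

$$f(y)-f(d)\le2-\frac2k+O(\rho)+\Big[H-(1-\theta)\big(g(x)-g(\bar w)\big)\Big].$$

Since $2/k=4/\sqrt m$, it remains to bound the bracket above by $O(\rho)$. We have $\mathbb Ee^{\pm\xi}=(1-j^{-2})^{-1}$ and $\mathbb E|e^\xi-1|=O(1/j)$. In particular, (11) gives $g(\bar w)\le2L/k$.

If $g(x)\ge4L/k$, the bracket is nonpositive, because $H\le L/k$ and $\theta\le1/2$.

Otherwise put $t=e^\xi/k$. Concavity of the logarithm and (11) give

$$H\le\mathbb E\big[e^{-\xi}(g(x)-g(x^t))\big]\le\frac{g(x)}{1-j^{-2}}-g(\bar w)+\frac Lk\,\mathbb E|e^\xi-1|.$$

The bracket is then at most $O(\theta+j^{-2})\,g(x)+O(L/(kj))=O(\rho)$. ∎

### C.3 The lower bound

The lower bound for Theorem 5(a), proved in Appendix E, uses trunks of width $m$ with public actions. Given $c<2\lambda_m$ and the error bound $1$, it supplies a trunk on which every independent method has a completion with $\|d\|_\infty\le1$ and

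$$\mathrm{expl}(\sigma')-\mathrm{expl}(\sigma^*)>c\ge c\|d\|_\infty.$$

This proves (c). ∎

## D Proof of Theorem 4

A vector for $T^n$ is a tuple $y=(y^1,\dots,y^n)$. The corresponding function in (2) is $f_n(y)=\frac1n\sum_if(y^i)$.

### Upper bound

Fix $\eta>0$ and a finite product grid $\mathcal N\subset B$ that comes within $\eta$ of every point of $B$ in the maximum norm. Consider the following zero-sum game. The maximizer chooses $(y,d)\in\mathcal N^2$. The minimizer chooses a function $q_I:\mathcal N_S\to[0,1]$ for each $S$ and each $I\in S$. The payoff is

$$f(y)-f(d)-\sum_S\sum_{I\in S}\pi_Iq_I(y_S)(y_I-d_I). \tag{15}$$

Given a distribution of $(y,d)$, let $Y_S=\mathbb E[d_S\mid y_S]$, and let $q_I$ be the indicator of $y_I>Y_I$. By (3), the expected payoff is

$$\mathbb E\Big[f(y)-\sum_I\pi_I(y_I-Y_I)^+-f(d)\Big]\le\mathbb E[f(Y)-f(d)]\le\Lambda.$$

The payoff is affine in $q$. By the minimax theorem, a single choice of $q$ makes (15) at most $\Lambda$ on all of $\mathcal N^2$. This choice depends only on $T$, $\Delta$ and $\eta$. Extend it to $B$ by coordinatewise rounding. Then (15) is at most $\Lambda+2\eta(1+m)$ on $B^2$.

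Averaging over labels gives, for all $y,d\in B^n$,

$$f_n(y)-f_n(d)\le\Lambda+2\eta(1+m)+\sum_S\langle c_S(y_S),\,y_S-d_S\rangle. \tag{16}$$

Here $c_S(y_S)$ has coordinates $\pi_Iq_I(y_S^i)/n$. It is bounded and depends only on $y_S$.

In each subgame of $T^n$, run projected online gradient descent for $N$ steps on the compact convex set $K_S\cap B_S^n$. At an iterate $y_S$, use the linear loss with gradient $c_S(y_S)$. For any bounded sequence of linear losses, this algorithm has regret $O(\sqrt N)$ against every point of the set [6], with a constant depending only on the diameter and the bound on the gradients. The set contains the true $d_S$.

Output a strategy whose values are at most $\hat v_S+\bar y_S$, where $\bar y_S$ is the average iterate. This is an independent method. Averaging (16) over the iterations and using convexity gives

$$f_n(\bar y)-f_n(d)\le\Lambda+2\eta(1+m)+O(N^{-1/2}),$$

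uniformly over completions. Since $\eta$ and $N$ are arbitrary, $L_n\le\Lambda$.

### Lower bound

Fix $\eta>0$ and a distribution of $(D,(Z_S)_S)$ as in the definition of $\Lambda$. For each signal value $z$ of positive probability, write $\mu_S(z)=\mathbb E[D_S\mid Z_S=z]$. Draw independent copies $(D^i,Z^i)$ for $i=1,\dots,n$.

**A random completion.** Let $\mathcal P_S$ be the polytope of vectors $y_S\in B_S^n$ that satisfy

$$\sum_{i:\,Z_S^i=z}\big(y_I^i-\mu_I(z)+\eta\big)\ge0\qquad\text{for all }I\in S\text{ and all }z. \tag{17}$$

In subgame $S$, $P_2$ chooses a vertex $y_S$ of $\mathcal P_S$ and the game ends. At entry $I$ with label $i$, the payoff is $\hat v_I+y_I^i$. The blueprint chooses the vertex with every coordinate equal to $\Delta$. Its values therefore reveal nothing about the random draw.

The achievable vectors $v_S^\tau-\hat v_S$ are exactly $\mathcal P_S$. Each point of $\mathcal P_S$ is achieved by using the same mixture at all of $P_2$'s infosets. Conversely, $P_2$ does not see the label. So for fixed $I$, any achieved vector $(y_I^i)_i$ is a convex combination of the $I$-components of vertices. Each constraint defining $\mathcal P_S$ involves only one $I$, so all the constraints hold.

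In particular, every refinement has error at most $\Delta$, and the completion is admissible.

**The joint optimum.** By the law of large numbers, $(D^i)_i$ satisfies (17) in every subgame with probability $1-o(1)$. Since $f_n$ varies by at most $2\Delta$ on $B^n$,

$$\mathbb Ef_n(d)\le\mathbb Ef(D)+o(1). \tag{18}$$

**An independent method.** Its output $y_S$ is a function of $(Z_S^1,\dots,Z_S^n)$ alone. Let $\iota$ be an independent uniform label. Different copies are independent, so

$$\mathbb E[y_S^\iota\mid Z^\iota]=\mathbb E[y_S^\iota\mid Z_S^\iota].$$

Taking expectations in (17) shows that the right side is at least $\mu_S(Z_S^\iota)-\eta$ in every coordinate. Jensen's inequality, monotonicity and the Lipschitz property now give

$$\mathbb Ef_n(y)=\mathbb Ef(y^\iota)\ge\mathbb Ef\big(\mathbb E[y^\iota\mid Z^\iota]\big)\ge\mathbb Ef(Y)-\eta.$$

Together with (18), this shows that the method loses at least $\mathbb E[f(Y)-f(D)]-\eta-o(1)$ in some completion. The $o(1)$ term does not depend on the method. Letting $\eta\to0$ and taking the supremum over distributions gives $\liminf_nL_n\ge\Lambda$. ∎

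## E Proof of Theorem 5

### Part (a): upper bound

Write $\lambda=\lambda_m$, and note that $(m-1)(1-\sqrt\lambda)^2=\lambda$. Normalize by

$$z_I=\frac{y_I-G_I+\Delta}{2\Delta},\qquad c_I=\frac{d_I-G_I+\Delta}{2\Delta}.$$

For a decision infoset $J$, let $w_J=\max_ac_{Ja}$. Gifts are nonnegative and the greedy action has gift zero, so $w_J\in[0,1]$. Moreover, $\sum_J\pi_J=1$ and

$$f(y)-f(d)=2\Delta\sum_J\pi_J\big(\max_az_{Ja}-w_J\big).$$

Solving the augmented subgame minimizes $\sum_{I\in S}\pi_I\,\mathbb E\max\{z_I,A\}$. A subgradient $q$ of $z\mapsto\mathbb E\max\{z,A\}$ satisfies

$$q=0\ \ (z\le\lambda),\qquad q=1-\lambda/z\ \ (\lambda<z<1),\qquad q\in[1-\lambda,1]\ \ (z=1),\qquad q=1\ \ (z>1).$$

For every such pair $(z,q)$ and every $w\in[0,1]$,

$$(1-q)(z-w)\le\lambda(1-w),\qquad q(w-z)\le(1-\sqrt\lambda)^2w. \tag{19}$$

It suffices to check $w=0$ and $w=1$. At $w=0$, the claims are $(1-q)z\le\lambda$ and $qz\ge0$. At $w=1$, the first holds because $q=1$ when $z>1$. The second is nontrivial only for $\lambda<z<1$, where

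$$q(1-z)=1+\lambda-z-\lambda/z\le(1-\sqrt\lambda)^2.$$

Take the subgradients supplied by (6). At each $J$, apply the first inequality of (19) to an action that maximizes $z_{Ja}$, and the second to the other actions. This gives

$$\max_az_{Ja}-w_J+\sum_aq_{Ja}(w_J-z_{Ja})\le\lambda(1-w_J)+\lambda w_J=\lambda.$$

Multiply by $\pi_J$ and sum over $J$. Since $w_J\ge c_{Ja}$, (6) shows that the terms containing $q$ have a nonnegative total. Hence $f(y)-f(d)\le2\lambda\Delta$.

### Part (a): lower bound

Let $P_1$ choose publicly among $m$ subgames, with all reference values zero. Then $f(y)=\max_ay_a$.

Let $V\in\{0,1\}$ equal $1$ with probability $p=1/(1+\sqrt{m-1})$. Put $D_a=(2V-1)\Delta$ for every $a$. Draw $i$ uniformly from $\{1,\dots,m\}$, independently of $V$, and define

$$Z_a=\begin{cases}\text{high}&\text{if }V=1\text{ and }a=i,\\ \text{low}&\text{if }V=0\text{ and }a\ne i,\\ \text{middle}&\text{otherwise.}\end{cases}$$

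Given the high signal, the conditional probability of $V=1$ is $1$. Given the low signal it is $0$. Given the middle signal it is

$$\frac{p(m-1)}{p(m-1)+1-p}=1-p.$$

The largest of the $m$ conditional probabilities is therefore $1$ when $V=1$, and $1-p$ when $V=0$. Consequently,

$$\Lambda\ge\mathbb E[f(Y)-f(D)]=2\Delta(1-p)^2=2\lambda_m\Delta.$$

The trunks $T^n$ are one-shot and have width $m$. By Theorem 4, their optimal losses tend to a limit of at least $2\lambda_m\Delta$.

### Part (b)

Let $y\in B$ be the vector chosen by the method, and let $x$ be a pure strategy attaining $f(y)$. Consider a first deviation $J$, with gap $\gamma_J$. The leaves below $J$ contribute at most $\pi_J(2\Delta-\gamma_J)$ to

$$\sum_\ell\pi_\ell(x_\ell-x_\ell^*)y_\ell-g(x).$$

The leaves that $x^*$ reaches below $J$ have total weight $\pi_J$, and each has $\gamma_\ell\le\gamma_J$. Summing over first deviations gives

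$$f(y)\le\sum_\ell\pi_\ell x_\ell^*y_\ell+\sum_\ell\pi_\ell x_\ell^*(2\Delta-\gamma_\ell)^+.$$

In each subgame, $d_S$ is feasible for the minimization. So the first sum is at most $\sum_\ell\pi_\ell x_\ell^*d_\ell\le f(d)$. The strategy returned has values at most $\hat v+y$, and (2) completes the proof. ∎
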